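# Limits of horizon-uniform approximation for ensembles of discrete-time systems on compact groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed horizon, the optimal average cost of an ensemble of discrete-time systems can be approximated by that of finite subensembles. We determine when this is possible for all horizons at once. We consider continuous ensembles on a nontrivial compact connected Lie group, with a compact parameter space, finitely many inputs, a terminal cost in $[0,1]$, and approximately controllable members. If the Lie algebra is not simple, we construct smooth ensembles whose optimal cost is at least $1-\varepsilon$ for every horizon, although every finite subensemble reaches cost zero. For two uncoupled qubits, the obstruction is the one behind the Banach–Tarski paradox. If the Lie algebra is simple, every such ensemble can be approximated uniformly in the horizon by suitably chosen finite subensembles. Even then, independent sampling can fail.

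## I. Introduction

In ensemble optimal control, one input sequence acts on a family of systems, and the cost is averaged with respect to a probability measure $\mu$. Computations replace $\mu$ by a finitely supported measure. For continuous-time systems, consistency of this replacement was shown in [2], [3], and convergence rates and limit distributions were obtained in [4], [5]. Fiedler and Scagliotti [1] proved convergence of optimal values and minimisers for discrete-time systems on general metric spaces. They name quantum and digital control among their motivations, and the infinite horizon as a next step. In all of these results the horizon is fixed before the finite ensemble is chosen.

In this work, we ask whether one finite ensemble can serve for every horizon. We study the model of digital quantum control: each of finitely many inputs multiplies the state by an element of a compact connected Lie group $G$, each system is approximately controllable, and only the final state is penalised. We show that *horizon-uniform approximation of the optimal values is possible for all such ensembles on $G$ if and only if the Lie algebra of $G$ is simple*, cf. Corollary 14. Thus it is always possible for ensembles of single qubits, but not for ensembles of pairs of uncoupled qubits.

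In the negative case, the error can be arbitrarily close to the whole range of the cost, for every choice of atoms and weights, cf. Theorem 4. The same examples rule out an extension of the convergence of values in [1] to long-run average costs. The closest earlier lower bound we know is [6, Theorem 2], where finitely many scenarios fail to estimate all policy values. It uses infinitely many actions and a discontinuous simulator, whereas our data are smooth and all transitions are isometries.

For groups with a circle factor, the example is an elementary use of recurrence. For semisimple groups, we encode a free action of a free group in the ensemble and use the counting argument that forbids measurable paradoxical decompositions, cf. [10].

Most of the work lies in showing that these are the only groups admitting a counterexample. For this we must steer infinitely many systems with finitely many inputs, without inverses, and in a prescribed number of steps. The Lie bracket methods of [7]–[9] are not available here. Our argument borrows the contraction of commutators from Thom [11], interpolation by commutators from finite simple groups [12], random amplification from Valiant [13], and self-correcting approximate inverses from Bouland and Giurgica-Tiron [14].

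*Outline.* Section II fixes the setting. Section III contains the lower bounds. Section IV develops the steering tools, and Section V uses them to complete the classification. Section VI concludes.

## II. Preliminaries

### A. Notation

We write $\mathcal P(S)$ for the Borel probability measures on a metric space $S$, and $\rightharpoonup$ for weak convergence. Throughout, $G$ is a nontrivial compact connected Lie group with Lie algebra $\mathfrak g$ and a bi-invariant Riemannian distance $d$, and $|g|=d(g,1)$. We call $G$ *simple* if $\mathfrak g$ is simple, so the circle is not simple. For simple $G$ we take the distance given by the Killing form. It is invariant under automorphisms, which are always assumed continuous.

A word $w$ in the letters $y_1^{\pm1},\dots,y_m^{\pm1}$ defines a map $w\colon G^m\to G$. It is *positive* if it is nonempty and contains no inverses. A tuple $y\in G^m$ is *generating* if its entries generate a dense subgroup. Tuples $y^1,\dots,y^k$ are *jointly generating* if the $m$ elements $(y_i^1,\dots,y_i^k)$ generate a dense subgroup of $G^k$.

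### B. Setup

Let $\Theta$ be a compact metric space and $U=\{1,\dots,m\}$. Let $a\colon\Theta\to G^m$ and $F\colon G\times\Theta\to[0,1]$ be continuous. We consider the ensemble
$$x_+=a_u(\theta)\,x,\qquad x_0=1,\qquad u\in U,\tag{1}$$
with terminal cost $F$ and no stage cost. Input sequences of length $N$ correspond to positive words of length $N$. For $\mu,\nu\in\mathcal P(\Theta)$, set
$$J(w,\mu)=\int_\Theta F\big(w(a(\theta)),\theta\big)\,d\mu(\theta),$$
$$V_N(\mu)=\min\{J(w,\mu): w\text{ positive of length }N\},$$
$$\Delta(\mu,\nu)=\sup_{N\ge1}|V_N(\mu)-V_N(\nu)|.$$
These problems satisfy all assumptions of [1]. In particular, $\mu_k\rightharpoonup\mu$ implies $V_N(\mu_k)\to V_N(\mu)$ for each $N$.

**Definition 1.** The measure $\mu$ is *uniformly approximable* if there are finitely supported $\mu_k\rightharpoonup\mu$ with $\Delta(\mu,\mu_k)\to0$.

The next assumption ensures that $G$ is the actual state space of each system.

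**Assumption 1.** For every $\theta\in\Theta$, the tuple $a(\theta)$ is generating.

A nonempty closed subsemigroup of a compact group is a subgroup. Hence positive words have dense values at a generating tuple, and Assumption 1 means that each system is approximately controllable. We call the ensemble *pairwise controllable* if, in addition, $a(\theta)$ and $a(\theta')$ are jointly generating whenever $\theta\ne\theta'$. An input $u$ with $a_u\equiv1$ is called *idle*.

### C. Background on compact groups

Every $G$ has a generating tuple, and the generating tuples form a Borel subset of $G^m$. If $G$ is simple, then its centre $Z$ is finite, every proper closed normal subgroup lies in $Z$, and $G=[G,G]$. In this case the generating pairs form a nonempty open subset of $G^2$ [15].

A continuous surjection between compact metric spaces has a Borel right inverse. In particular, there are Borel $n$-th roots on $G$ for every $n$.

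The following form of the Goursat–Hall lemma is classical, cf. [16] for finite groups.

**Lemma 1.** *Let $G$ be simple, and either simply connected or with trivial centre. Call $y,y'\in G^m$ equivalent if there is an automorphism $\sigma$ with $y_i'\in Z\sigma(y_i)$ for all $i$. Then pairwise inequivalent generating tuples $y^1,\dots,y^k$ are jointly generating.*

*Proof.* Let $L\subseteq G^k$ be the closed subgroup they generate. For $k=2$, the intersections of $L$ with the two factors are normal in $G$. If $L\ne G^2$, both are finite, so $\dim L=\dim G$. The image of $L$ in $(G/Z)^2$ then meets both factors trivially, so it is the graph of an automorphism. This automorphism lifts to $G$, and the tuples are equivalent.

For general $k$ and $j\geq2$, the normal subgroup $L_j=\{g\in L:g_j=1\}$ therefore projects onto $G$ in the first coordinate. Taking commutators and using $G=[G,G]$, we see inductively that $L_2\cap\dots\cap L_k$ does too. So $L$ contains the first factor, and likewise all others. ∎

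## III. Ensembles without uniform approximation

Given $\varepsilon\in(0,1)$, we construct ensembles and measures $\mu$ with
$$\begin{aligned}&V_N(\mu)\ge1-\varepsilon&&\text{for all }N\ge1,\\ &V_N(\nu)=0&&\text{for all finitely supported }\nu\text{ and all }N\ge N_0(\nu).\end{aligned}\tag{2}$$

### A. A circle factor

**Lemma 2.** *If $G$ is not semisimple, then (2) holds for an ensemble with smooth data that satisfies Assumption 1 and has an idle input.*

*Proof.* There are a continuous homomorphism $\chi\colon G\to\mathbb R/\mathbb Z$ and $\xi\in\mathfrak g$ with $\chi(\exp t\xi)=t\bmod1$. Let $\mu$ be Lebesgue measure on $\Theta=[0,1]$. Let $a(\theta)$ consist of $\exp(\theta\xi)$, a fixed generating tuple, and $1$. Choose a smooth $h\colon\mathbb R/\mathbb Z\to[0,1]$ that vanishes near $0$ and has $\int h>1-\varepsilon$, and put $F(x,\theta)=h(\chi(x)+\theta)$.

A word using the first input $n\ge0$ times has cost $\int_0^1h((n+1)\theta+c)\,d\theta=\int h$, where $c$ is a constant. For finitely many $\theta_i$, Dirichlet's approximation theorem gives $n\ge1$ with $h((n+1)\theta_i)=0$ for all $i$. We apply the first input $n$ times and then stay idle. ∎

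**Remark 1.** On the circle, (2) can hold even if every finite subensemble is approximately controllable. Rudin [17] constructed a compact, rationally independent subset of $\mathbb R$ carrying a probability measure whose Fourier transform vanishes at infinity. Remove a neighbourhood of one point $\rho$ of this set by a smooth cutoff, normalise, and rescale by $1/\rho$. The Fourier transform of the resulting measure $\mu$ still vanishes at infinity. The points of its support $\Theta$ are rationally independent together with $1$.

Take $a(\theta)=(\theta,0)$ in $\mathbb R/\mathbb Z$ and $F(x,\theta)=h(x+n_0\theta)$. Kronecker's theorem gives controllability of all finite subensembles. Weyl's criterion gives $\int h(n\theta)\,d\mu\to\int h$, so (2) holds for large $n_0$.

### B. Two simple factors

A semisimple group has no nontrivial homomorphism to the circle, so we need a different mechanism. Our systems will be the edges of a $D$-regular forest. An input sequence lets each vertex select at most one incident edge, and an edge pays unless it is selected. All edges of a finite subforest can be selected, but a measurable rule selects at most a fraction $2/D$.

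**Lemma 3.** *If $G$ is semisimple but not simple, then (2) holds for an ensemble with smooth data that satisfies Assumption 1 and has an idle input.*

*Proof.* *Construction.* Let $\mathfrak g_1,\mathfrak g_2$ be distinct simple ideals, with corresponding compact connected subgroups $G_1,G_2$. The adjoint action on $\mathfrak g_i$ gives a homomorphism $\pi_i$ from $G$ onto a simple group $H_i$ with trivial centre. We have $\pi_i(G_i)=H_i$, while $\pi_1(G_2)$ and $\pi_2(G_1)$ are trivial. Choose $\xi_i\in\mathfrak g_i$ such that $t\mapsto\pi_i(\exp t\xi_i)$ is injective on $[-1,1]$.

For a matrix $s\in S:=SO(3)$, let $b^i(s)$ consist of a fixed generating pair of $G_i$ and the nine elements $\exp(s_{\alpha\beta}\xi_i)$. The tuples $\pi_i(b^i(s))$, $s\in S$, are generating. They are pairwise inequivalent, since an automorphism fixing a generating pair is the identity.

Take $D\ge2/\varepsilon$. By Hausdorff's theorem, there are $\gamma_1,\dots,\gamma_D\in S$ that freely generate a free group, cf. [10]. Let $\Theta=S\times\{1,\dots,D\}$, and let $\mu$ be the product of Haar measure and the uniform measure. Let $a(s,j)$ consist of $b^1(s)$, $b^2(\gamma_js)$, a fixed generating tuple of $G$, and $1$.

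Choose smooth functions $h_{i1},\dots,h_{iD}\colon H_i\to[0,1]$ with disjoint supports, each equal to $1$ on a nonempty open set. Put
$$F(x,(s,j))=\big(1-h_{1j}(\pi_1x)\big)\big(1-h_{2j}(\pi_2x)\big).$$

*The full ensemble.* For every word $w$ there are continuous maps $f_i\colon S\to H_i$, independent of $j$, with
$$\pi_1w(a(s,j))=f_1(s),\qquad \pi_2w(a(s,j))=f_2(\gamma_js).$$
Invariance of Haar measure and $\sum_jh_{ij}\le1$ give
$$J(w,\mu)\ge1-\frac1D\sum_{j=1}^D\int_S\big(h_{1j}(f_1(s))+h_{2j}(f_2(s))\big)\,ds\ge1-\frac2D .$$

*Finite subensembles.* View $(s,j)$ as an edge with label $j$ that joins $s$ in a first copy of $S$ to $\gamma_js$ in a second copy. Distinct edges at a vertex have distinct labels. A cycle, including one of length two, would give
$$\gamma_{j_{2n}}^{-1}\gamma_{j_{2n-1}}\cdots\gamma_{j_2}^{-1}\gamma_{j_1}s=s$$
with consecutive labels distinct. This contradicts freeness.

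The atoms of a finitely supported $\nu$ therefore form a finite forest. Root each tree and assign to each edge its endpoint farther from the root. No vertex is assigned twice.

By Lemma 1, some positive word in the inputs $b^1$ achieves $h_{1j}(f_1(s))=1$ for every assigned vertex $s$ of the first copy, where $j$ is the label of its edge. This word does not affect $f_2$. A positive word in the inputs $b^2$ does the same for the second copy without affecting $f_1$. Their concatenation, followed by idle inputs, has cost zero for $\nu$. ∎

### C. The lower bound

Combining the two lemmas gives our first main result.

**Theorem 4.** *Let $G$ be not simple and $\varepsilon\in(0,1)$. There is an ensemble (1) with smooth data, satisfying Assumption 1, and a measure $\mu$ for which (2) holds. In particular, $\Delta(\mu,\nu)\ge1-\varepsilon$ for every finitely supported $\nu\in\mathcal P(\Theta)$.*

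**Remark 2.** Suppose that $F$ is used as a stage cost in these examples. Every infinite input sequence then has long-run average cost at least $1-\varepsilon$ for $\mu$. Because of the idle input, the optimal long-run average cost is $0$ for every finitely supported measure.

The second mechanism also works for a standard cost that does not depend on $\theta$. The spectral argument below is familiar from measurable combinatorics, cf. [19].

**Example 1.** Let $p\equiv1\pmod4$ be prime and $D=(p+1)/2$. By [18], there are free generators $\gamma_1,\dots,\gamma_D\in S$ such that the operator
$$\mathsf Tf=\sum_{j}(f\circ\gamma_j+f\circ\gamma_j^{-1})$$
has norm at most $2\sqrt p$ on mean-zero $L^2$ functions on the sphere. The same bound holds on $S$, since every irreducible representation of $S$ occurs on the sphere.

Let $G=SO(3)^2$, and let $\Theta$ and $\mu$ be as in Lemma 3. Construct a tuple $b(s)$ in $SO(3)$ as there, append $1$, and put $a_u(s,j)=(b_u(s),b_u(\gamma_js))$. Assumption 1 follows from Lemma 1. For a unit vector $e\in\mathbb R^3$, take the fidelity between the two qubits as the cost:
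$$F(x_1,x_2)=\tfrac12\big(1+\langle x_1e,x_2e\rangle\big).$$
With $f(s)=w(b(s))e$, every word satisfies
$$J(w,\mu)=\frac12+\frac{\langle f,\mathsf Tf\rangle}{2(p+1)}\ge\frac12-\frac{\sqrt p}{p+1}>0.$$
Finitely many edges $\{s,\gamma_js\}$ form a forest. We colour it with two colours and steer the colour classes near $e$ and $-e$ by Lemma 1. Hence $V_N(\nu)\to0$ for every finitely supported $\nu$.

## IV. Steering ensembles on simple groups

In this section, $G$ is simple with centre $Z$, $q=|Z|$, and $m\ge2$. A Borel set $T\subseteq G^m$ is *admissible* if its elements are generating and any two distinct elements are jointly generating.

All random words and random functions below take finitely many values. A $G$-valued random variable $g$ is *$\eta$-uniform* if it can be coupled with a Haar-distributed $h$ so that $\mathbb E\,d(g,h)\le\eta$. Bi-invariance and the portmanteau theorem give two properties.

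- **(U1)** Multiplication on either side by an independent variable preserves $\eta$-uniformity.
- **(U2)** For each nonempty open $O\subseteq G^n$ there are $\eta,p>0$ such that any $n$ independent $\eta$-uniform variables form a tuple in $O$ with probability at least $p$.

### A. Words with inverses

**Lemma 5.** *Let $K$ be a compact metric space and $\Sigma\subseteq C(K,G)$ a semigroup whose values at each point are dense in $G$. For every $\eta>0$, some random element of $\Sigma$ is $\eta$-uniform at every point of $K$.*

*Proof.* For each point, density gives a random element that is $\eta/2$-uniform there, and hence $\eta$-uniform on a neighbourhood. Take a finite subcover, multiply independent copies of the corresponding elements, and use (U1). ∎

The next lemma randomises one set of systems while leaving another almost untouched.

**Lemma 6.** *Let $K$ be a compact metric space, $\Gamma\subseteq C(K,G)$ a group, and $A,P\subseteq K$ nonempty compact sets. Suppose that $\{(s(y),s(y')):s\in\Gamma\}$ is dense in $G^2$ for all $y\in A$, $y'\in P$. Then for every $\eta>0$ there is a random $s\in\Gamma$ that always satisfies $|s|\le\eta$ on $A$ and is $\eta$-uniform at every point of $P$.*

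*Proof.* Call a pair of sets *separated* if it has the asserted property for every $\eta$.

*Amplification.* Let $C$ be a compact set of generating pairs with nonempty interior, and take $\eta_0,p$ from (U2) for this interior. Given $\eta$, choose $n$ with $(1-p)^n\operatorname{diam}G\le\eta/2$.

Consider the compact set of those elements of $(G^2)^n$ that have at least one pair in $C$. At each of its points, the commutator subgroup of the free group on $2n$ letters has dense values, because $G=[G,G]$. Lemma 5 gives a random word $\Phi_\eta$ in this subgroup that is $\eta/2$-uniform on that set. Thus $\Phi_\eta$, applied to independent $\eta_0$-uniform variables, is $\eta$-uniform.

Words in the commutator subgroup have zero differential at $(1,\dots,1)$. So there is a constant $M_\eta>0$ with
$$|\Phi_\eta(g_1,\dots,g_{2n})|\le M_\eta\max_i|g_i|^2.\tag{3}$$

*Local separation.* Fix $y\in A$ and $y'\in P$, and put $\delta=1/(2M_{\eta_0})$. By density and continuity, there are neighbourhoods $A_0\ni y$, $P_0\ni y'$ and a random $s\in\Gamma$ that satisfies $|s|\le\delta$ on $A_0$ and is $\eta_0$-uniform on $P_0$.

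Applying $\Phi_{\eta_0}$ to independent copies of $s$ preserves $\eta_0$-uniformity on $P_0$. By (3), it at least halves the bound on $A_0$. Repeating this sufficiently often and then applying $\Phi_\eta$ once shows that $(A_0,P_0)$ is separated.

*Unions.* If $(A_0,P_1)$ and $(A_0,P_2)$ are separated, so is $(A_0,P_1\cup P_2)$, by multiplying independent elements.

Now let $(A_1,P_0)$ and $(A_2,P_0)$ be separated. For independent Haar variables $g,h$ and an irreducible unitary representation $\rho$, Schur's lemma gives $\mathbb E\rho([g,h])=(\dim\rho)^{-2}I$. Nontrivial $\rho$ have dimension at least two. By the Peter–Weyl theorem, a product of $l$ independent such commutators is therefore $\eta/2$-uniform for large $l$.

Take independent $s_i$ for $(A_1,P_0)$ and $s_i'$ for $(A_2,P_0)$, all with accuracy $\eta/(8l)$. Then $\prod_{i=1}^l[s_i,s_i']$ is $\eta$-uniform on $P_0$. It is within $\eta$ of $1$ on $A_1\cup A_2$, since $|[g,h]|\le2\min(|g|,|h|)$. So $(A_1\cup A_2,P_0)$ is separated.

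Finally, compactness of $A$ shows that $A$ is separated from a neighbourhood of each $y'\in P$. Compactness of $P$ completes the proof. ∎

We now re-randomise exactly those systems that have not yet reached their target.

**Lemma 7.** *Let $T$ be admissible and $\nu\in\mathcal P(T)$. Every Borel map $\varphi\colon T\to G$ is a limit of words in $\nu$-measure.*

*Proof.* Write $\varphi=\psi^q$ with $\psi$ Borel, and let $\varepsilon>0$ be small. By Lusin's theorem, $\psi$ is continuous on a compact $K\subseteq T$ with $\nu(K)\ge1-\varepsilon$. Let $\Gamma$ be the group of words in $y_1,\dots,y_m,z$, viewed as functions on $K\times G$. Put
$$A=\{(y,z):d(z,\psi(y)Z)\le\varepsilon/2\},\qquad P=\{(y,z):d(z,\psi(y)Z)\ge\varepsilon\}.$$

We check the hypothesis of Lemma 6 for $(y,z)\in A$ and $(y',z')\in P$. If $y\ne y'$, it follows from admissibility. If $y=y'$, the closure of the pairs of values contains the diagonal and $(1,z^{-1}z')$. Since $z^{-1}z'\notin Z$, this closure is $G^2$.

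Take $\eta_1,p$ from (U2) for the open ball of radius $\varepsilon/4$ about $1$. Let $n\ge1/(p\varepsilon)$ and $\eta=\min\{\eta_1,\varepsilon/(4n)\}$. With independent copies $s_j$ of the element from Lemma 6, define random words in $y$ by
$$z_0=1,\qquad z_{j+1}=s_j(y,z_j)\,z_j .$$

Fix $y\in K$. Let $E_j$ be the event that $(y,z_j)\in P$ and $d(z_{j+1},\psi(y))<\varepsilon/4$. By (U1) and (U2),
$$\mathbb P(E_j)\ge p\,\mathbb P\big((y,z_j)\in P\big).$$
On $E_j$, the points $(y,z_{j+1}),\dots,(y,z_n)$ all lie in $A$, because a step starting in $A$ has size at most $\eta$. Hence $E_0,\dots,E_{n-1}$ are disjoint, and
$$\frac1n\sum_{j<n}\mathbb P\big((y,z_j)\in P\big)\le\frac1{pn}\le\varepsilon.$$
Integrating over $y$, we find one word $w$ with $d(w(y),\psi(y)Z)<\varepsilon$ outside a set of measure at most $2\varepsilon$. Outside this set, $d(w(y)^q,\varphi(y))<q\varepsilon$. ∎

### B. Removing the inverses

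Lemma 2 rests on the fact that the ensemble cannot undo an input. We show that on a simple group it can.

Introduce letters $z_1,\dots,z_m$. Let $\mathcal K$ be the semigroup of positive words $v(y,z)$ that become trivial in the free group under the substitution $z_i=y_i^{-1}$. For a positive word $g$ in $y$, let $\bar g$ be the reversed word with each $y_i$ replaced by $z_i$. Then $z_iy_i$, $g\bar g$ and $gv\bar g$ belong to $\mathcal K$ for all $v\in\mathcal K$.

Call a positive word $w(y)$ *full* if it contains every letter. For each $i$, choose a cyclic shift of $w$ of the form $z_i^wy_i$. Cyclic shifts are conjugates, so
$$d\big(z_i^w(y),y_i^{-1}\big)=|w(y)|.\tag{4}$$
Define the full word $v*w=v(y,z^w(y))$. In $v$, the letters $y_i$ and $z_i$ occur equally often. Hence, if $v$ has length $2M$, the letter counts of $v*w$ are $M$ times those of $w$, and (4) gives
$$|(v*w)(y)|\le M|w(y)|.\tag{5}$$

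**Lemma 8.** *There are a nonempty open set $B\subseteq G^m$, integers $L\ge1$ and $M\ge2$, and positive words $e_0,e_1,\dots$ such that $e_n$ contains every letter exactly $LM^n$ times and $|e_n|\le2^{-n}$ on $B$.*

*Proof.* Fix a generating tuple $y^0$. For $v\in\mathcal K$, let $Dv\colon\mathfrak g^m\to\mathfrak g$ be the differential at $\xi=0$ of $v(y^0,z)$, where $z_i=\exp(\xi_i)(y_i^0)^{-1}$. We use the maximum norm on $\mathfrak g^m$. Then
$$D(vv')=Dv+Dv',\qquad D(gv^n\bar g)=n\operatorname{Ad}(g(y^0))Dv+D(g\bar g).$$

We claim that $0$ lies in the convex hull of $\{Dv:v\in\mathcal K\}$. Otherwise, some linear functional $\lambda$ is nonnegative on this set and positive somewhere on it. Letting $n\to\infty$ above and using density of the values $g(y^0)$, we get $\lambda(\operatorname{Ad}(h)Dv)\ge0$ for all $h\in G$. The Haar average of $\operatorname{Ad}(h)$ is zero, so this continuous function of $h$ vanishes identically. Thus $\lambda(Dv)=0$ for all $v$, a contradiction.

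Write $\sum_jt_jDv_j=0$ with finitely many $t_j>0$. By Dirichlet's theorem, arbitrarily large multiples of $(t_j)_j$ come arbitrarily close to integer vectors $(n_j)_j$. So we can choose $v=\prod_jv_j^{n_j}$ of length $2M\ge4$ with $\|Dv\|<1/4$.

The map $v$ is smooth and equals $1$ whenever $z_i=y_i^{-1}$ for all $i$. Hence there are an open set $B'\ni y^0$ and $\delta\in(0,1]$ such that
$$|v(y,z)|\le\tfrac12\max_id(z_i,y_i^{-1})$$
whenever $y\in B'$ and the maximum is at most $\delta$.

Choose $L$ such that $e_0=(y_1\cdots y_m)^L$ satisfies $|e_0(y^0)|<\delta$. Put $B=B'\cap\{|e_0|<\delta\}$ and $e_{n+1}=v*e_n$. By (4), $|e_{n+1}|\le|e_n|/2$ on $B$. ∎

The next step passes from the open set $B$ to an arbitrary measure.

**Lemma 9.** *If $\nu\in\mathcal P(G^m)$ is concentrated on generating tuples, then some sequence of full words tends to $1$ in $\nu$-measure.*

*Proof.* It suffices to treat $G/Z$ and then take $q$-th powers, so assume that $Z$ is trivial. We must show that
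$$\beta:=\inf_{\varepsilon>0}\ \sup_{w\text{ full}}\nu(|w|<\varepsilon)$$
equals $1$. Take $\eta,p$ from (U2) for the set $B$ of Lemma 8, and let $\kappa>0$. Choose a small $\varepsilon_0>0$ such that $\nu(|w|<\varepsilon_0)\le\beta+\kappa$ for all full $w$. Choose a compact set $K$ of generating tuples with $\nu(K)\ge1-\kappa$, and put
$$P=\{(y,z)\in K\times G^m:|z_1y_1|\ge\varepsilon_0\}.$$

At a point of $P$, the closure of the values of $\mathcal K$ is a subgroup. It is normal, because it contains the values of $(gv\bar g)(g\bar g)^{-1}=gvg^{-1}$ and $y$ is generating. It contains $z_1y_1\ne1$, so it equals $G$. By Lemma 5, there are independent random $v_1,\dots,v_m\in\mathcal K$ that are $\eta$-uniform on $P$.

Given $\varepsilon>0$, choose $n$ with $2^{-n}<\varepsilon$ and set $v=e_n(v_1,\dots,v_m)\in\mathcal K$. At each point of $P$, we have $|v|<\varepsilon$ with probability at least $p$. Let $2M'$ bound the length of $v$, and put $\delta=\min\{\varepsilon_0,\varepsilon/M'\}$. Choose a full $w$ with $\nu(|w|<\delta)\ge\beta-\kappa$.

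By (5), we always have $|v*w|<\varepsilon$ on $\{|w|<\delta\}$. The disjoint set $K\cap\{|w|\ge\varepsilon_0\}$ has measure at least $1-\beta-2\kappa$, and on it $(y,z^w(y))\in P$ by (4). Therefore
$$\mathbb E\,\nu(|v*w|<\varepsilon)\ge\beta-\kappa+p(1-\beta-2\kappa).$$
As $\varepsilon$ was arbitrary, $\beta$ is at least the right-hand side. Since $p$ does not depend on $\kappa$, letting $\kappa\to0$ gives $\beta=1$. ∎

### C. Prescribing the horizon

The *residue* of a positive word is its vector of letter counts in $(\mathbb Z/q\mathbb Z)^m$. Part (ii) of the next lemma replaces an idle input.

**Lemma 10.** *Let $T$ be admissible and $\nu\in\mathcal P(T)$.*

*(i) Every Borel map $\varphi\colon T\to G$ is a limit in $\nu$-measure of positive words with any prescribed residue.*

*(ii) For every $\varepsilon>0$ there is an open set $E\subseteq G^m$ with $\nu(E)>1-\varepsilon$ and the following property. For every sufficiently large multiple $N$ of $q$, some positive word of length $N$ and residue $0$ is within $\varepsilon$ of $1$ on $E$.*

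*Proof.* (i) By Lemma 9 and (4), the maps $1$ and $y_i^{-1}$ are limits of positive words. Hence so is every word, and by Lemma 7 so is every Borel map. Fix a positive word $v$ with the prescribed residue. Then take $h^qv$, where the positive word $h$ approximates a Borel $q$-th root of $\varphi v^{-1}$.

(ii) By (i), there is an $m$-tuple $W$ of positive words with $\nu(W^{-1}(B))>1-\varepsilon/2$. The words $f_n=(e_n\circ W)^q$ have residue $0$ and satisfy $|f_n|\le q2^{-n}$ on $W^{-1}(B)$.

Choose $n_0$ with $Mq\sum_{n\ge n_0}2^{-n}<\varepsilon/2$, and let $L_0$ be the length of $f_{n_0}$. Then $f_{n_0+i}$ has length $L_0M^i$. By expansion in base $M$, every nonnegative multiple of $L_0$ is the length of a product of these words in which each is used fewer than $M$ times. This product is within $\varepsilon/2$ of $1$ on $W^{-1}(B)$.

For $l\in\{q,2q,\dots,L_0\}$, approximate a Borel $L_0$-th root of $y_1^{-l}$ by a positive word $h_l$. We can arrange that $p_l=h_l^{L_0}y_1^l$ satisfies $\nu(|p_l|\ge\varepsilon/2)<\varepsilon/(2L_0)$. This word has residue $0$ and length congruent to $l$ modulo $L_0$. Set
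$$E=W^{-1}(B)\cap\bigcap_l\{|p_l|<\varepsilon/2\}.$$
Given $N$, take $p_l$ with $l\equiv N\pmod{L_0}$, and extend it to length $N$ by one of the products above. ∎

## V. Uniform approximation on simple groups

Let $G$ be simple and let Assumption 1 hold. No idle input is required.

### A. The value for long horizons

Let $\mathrm{pr}\colon\tilde G\to G$ be the universal covering. From now on, $Z$ is the centre of the compact group $\tilde G$, and $q=|Z|$. Lifts of generating tuples are generating, since a closed subgroup of full dimension in $\tilde G$ equals $\tilde G$.

The equivalence classes from Lemma 1 are the orbits of the compact group $\Lambda=Z^m\rtimes\operatorname{Aut}(\tilde G)$ on $\tilde G^m$. A Borel right inverse of the quotient map selects one point in each orbit. By Lemma 1, the selected generating tuples form an admissible set $T$.

Using Borel right inverses of $\mathrm{pr}$ and of the map $(\alpha,y)\mapsto(y,\alpha y)$ from $\Lambda\times\tilde G^m$ onto its image, we can write
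$$a_i(\theta)=\mathrm{pr}\big(c_i(\theta)\,\sigma_\theta(t_i(\theta))\big)$$
with Borel maps $t\colon\Theta\to T$, $c\colon\Theta\to Z^m$ and $\sigma\colon\Theta\to\operatorname{Aut}(\tilde G)$. For a residue $r$ and $g\in\tilde G$, define
$$F_r(g,\theta)=F\Big(\mathrm{pr}\Big(\prod_ic_i(\theta)^{r_i}\,\sigma_\theta(g)\Big),\theta\Big).$$
These functions are continuous in $g$, uniformly in $\theta$. A positive word $w$ of residue $r$ satisfies
$$F(w(a(\theta)),\theta)=F_r(w(t(\theta)),\theta).\tag{6}$$

Given $\mu\in\mathcal P(\Theta)$, let $\mu_\tau$ be its conditional measure on the fibre $t^{-1}(\tau)$. For $j\in\mathbb Z/q\mathbb Z$, set
$$V^{(j)}(\mu)=\inf_{N\equiv j\ (\mathrm{mod}\ q)}V_N(\mu),\qquad I_r(\tau)=\min_{g\in\tilde G}\int F_r(g,\theta)\,d\mu_\tau(\theta).$$

**Lemma 11.** *For every $\mu$ and $j$,*
$$V^{(j)}(\mu)=\min_{r:\ \sum_ir_i=j}\ \int_TI_r\,d(t_*\mu).$$
*If the ensemble is pairwise controllable, this equals $\int\min_xF(x,\theta)\,d\mu(\theta)$.*

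*Proof.* The inequality $\ge$ follows from (6). For the converse, a sufficiently fine finite net in $\tilde G$ gives a Borel map $\varphi(\tau)$ that attains $I_r(\tau)$ up to $\varepsilon$. We approximate it by positive words of residue $r$, using Lemma 10(i).

If $t(\theta)=t(\theta')$, then the images of $a(\theta)$ and $a(\theta')$ in $\tilde G/Z$ differ by an automorphism, so these tuples are not jointly generating. In the pairwise controllable case, $t$ is therefore injective and the $\mu_\tau$ are Dirac measures. The claim follows from $\min_gF_r(g,\theta)=\min_xF(x,\theta)$. ∎

**Lemma 12.** *If $\mu_k\rightharpoonup\mu$ and $\liminf_kV^{(j)}(\mu_k)\ge V^{(j)}(\mu)$ for all $j$, then $\Delta(\mu,\mu_k)\to0$.*

*Proof.* Let $\omega$ be a modulus of continuity of $F$ in $x$, uniform in $\theta$, and let $\varepsilon>0$. For each $j$, choose a positive word $w_j$ of length congruent to $j$ with $J(w_j,\mu)\le V^{(j)}(\mu)+\varepsilon$.

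Apply Lemma 10(ii) to $t_*\mu$. The set $E'=a^{-1}(\mathrm{pr}(\Lambda E))$ is open and contains $t^{-1}(E)$, so $\mu(E')>1-\varepsilon$. The words from that lemma have residue $0$, and automorphisms are isometries. Hence their values at $a(\theta)$ are within $\varepsilon$ of $1$ for all $\theta\in E'$.

Appending these words to $w_j$, we find $N_1$ such that
$$V_N(\lambda)\le J(w_j,\lambda)+\omega(\varepsilon)+\lambda(\Theta\setminus E')\tag{7}$$
for all $\lambda\in\mathcal P(\Theta)$ and all $N\ge N_1$ with $N\equiv j$.

For large $k$, weak convergence gives $\mu_k(E')>1-\varepsilon$ and $J(w_j,\mu_k)\le J(w_j,\mu)+\varepsilon$. Together with the hypothesis, this places both $V_N(\mu)$ and $V_N(\mu_k)$ in the interval
$$\big[V^{(j)}(\mu)-\varepsilon,\ V^{(j)}(\mu)+3\varepsilon+\omega(\varepsilon)\big],$$
simultaneously for all these $N$. The horizons $N<N_1$ involve only finitely many words, and their costs converge. ∎

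### B. Convergence results

We can now prove our second main result.

**Theorem 13.** *Let $G$ be simple and let the ensemble (1) satisfy Assumption 1. Then every $\mu\in\mathcal P(\Theta)$ is uniformly approximable. If the ensemble is pairwise controllable, then $\Delta(\mu,\mu_k)\to0$ for every sequence $\mu_k\rightharpoonup\mu$.*

*Proof.* The second claim follows from Lemmas 11 and 12, since $\min_xF(x,\cdot)$ is continuous.

For the first claim, we sample fibres and then sample within each fibre. Apply the strong law of large numbers to the functions $I_r$ and to $\tau\mapsto\int f\,d\mu_\tau$, for $f$ in a countable dense subset of $C(\Theta)$. This gives points $\tau_1,\tau_2,\dots$ such that $\mu_{\tau_i}$ is concentrated on $t^{-1}(\tau_i)$ and
$$\frac1k\sum_{i\le k}\mu_{\tau_i}\rightharpoonup\mu,\qquad \frac1k\sum_{i\le k}I_r(\tau_i)\to\int I_r\,d(t_*\mu)\quad\text{for all }r.$$

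A second application, together with equicontinuity in $g$, gives finitely supported probability measures $\lambda_i$ on $t^{-1}(\tau_i)$ that are within Wasserstein distance $1/i$ of $\mu_{\tau_i}$ and satisfy
$$\Big|\int F_r(g,\cdot)\,d(\lambda_i-\mu_{\tau_i})\Big|\le\frac1i\qquad\text{for all }g,r.$$
Then $\mu_k=\frac1k\sum_{i\le k}\lambda_i\rightharpoonup\mu$. By (6), every positive word $w$ of residue $r$ satisfies
$$J(w,\mu_k)\ge\frac1k\sum_{i\le k}\Big(I_r(\tau_i)-\frac1i\Big).$$
Lemma 11 now shows that the hypothesis of Lemma 12 holds. ∎

Theorems 4 and 13 together give the classification.

**Corollary 14.** *For a nontrivial compact connected Lie group $G$, the following are equivalent.*

*(i) The Lie algebra of $G$ is simple.*

*(ii) For every problem on $G$ as in Section II-B that satisfies Assumption 1, every $\mu$ is uniformly approximable.*

*(iii) There is $C<1$ such that, for every such problem and every $\mu$, some finitely supported $\nu$ has $\Delta(\mu,\nu)\le C$.*

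### C. Sampling and minimisers

For a fixed horizon, [1] also covers independent samples and convergence of minimisers. We show that Theorem 13 has limits in both directions.

**Example 2.** Let $G$ be simple and let $\pi$ be its adjoint representation. Choose $\xi$ and functions $h_1,\dots,h_D$ on $\pi(G)$ as in Lemma 3. Let $\mu$ be uniform on $\Theta=[-1,1]\times\{1,\dots,D\}$. Let $a(s,j)$ consist of a fixed generating pair, $\exp(s\xi)$, and $1$, and put $F(x,(s,j))=1-h_j(\pi x)$.

The state does not depend on $j$, so $V_N(\mu)\ge1-1/D$ for all $N$. Independent samples almost surely have distinct first coordinates. By Lemma 1, their empirical measures satisfy $V_N(\hat\mu_k)=0$ for large $N$. Thus, almost surely, $\Delta(\mu,\hat\mu_k)\ge1-1/D$ for every $k$, although $\mu$ is uniformly approximable.

Even under pairwise controllability, nearly optimal inputs for a finite ensemble can be asymptotically the worst possible ones for the full ensemble.

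**Corollary 15.** *Let $G$ be simple, the ensemble pairwise controllable, $\mu$ nonatomic, and $\nu$ finitely supported. There are positive words $w_N$ of length $N$ with*
$$J(w_N,\nu)-V_N(\nu)\to0,\qquad J(w_N,\mu)\to\int\max_xF(x,\theta)\,d\mu(\theta).$$

*Proof.* Lemma 11 and (7) use only that the cost takes values in $[0,1]$, is Borel, and is continuous in $x$ uniformly in $\theta$. For any such cost and any fixed measure, they show that $V_N$ converges to the integral of the pointwise minimum.

Apply this to the measure $(\mu+\nu)/2$ and the cost that equals $F$ on the atoms of $\nu$ and $1-F$ elsewhere. Its minimisers $w_N$ satisfy
$$\Big(J(w_N,\nu)-\int\min_xF\,d\nu\Big)+\Big(\int\max_xF\,d\mu-J(w_N,\mu)\Big)\to0.$$
Both terms are nonnegative, and $\int\min_xF\,d\nu\le V_N(\nu)\le J(w_N,\nu)$. ∎

## VI. Conclusion

For approximately controllable systems on a compact connected Lie group, with finitely many inputs and a terminal cost, the approximation of optimal values in [1] can always be made uniform in the horizon exactly when the Lie algebra is simple. For every other nontrivial group there are smooth ensembles for which every finite subensemble is wrong by almost the whole range of the cost.

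Our positive result gives no rate and does not cover stage costs. It also remains open which individual ensembles on a product of simple groups are uniformly approximable. Lemma 3 suggests that amenability of the graph of shared subsystems plays a role.
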